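# Regular sparsely-spread CDMA at the Nishimori temperature – a stability analysis at almost every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Code division multiple access (CDMA) with regular sparse spreading, bounded symmetric random gains and binary inputs is studied on a Gaussian channel of known variance. We consider the replica symmetric solution reached from uninformative messages. At every load and almost every noise level, we prove that its spin glass stability parameter is negative. We also prove that linearised population dynamics then has no eigenvalue in $[1,\infty)$, even for perturbations that break the Nishimori symmetry. For binary phase shift keying (BPSK) the solution is linearly stable under damped population dynamics. If in addition each user occupies an even number of chips, no damping is needed, and ordinary belief propagation on a large locally tree-like instance converges exponentially fast to an exact fixed point, with high probability. Neither uniqueness of the solution nor positivity of its entropy is assumed.

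## 1. Background

Sparse spreading is attractive because an iteration of belief propagation (BP) costs a bounded number of operations per user. The analysis of CDMA by statistical mechanics began with Tanaka [1], and Montanari and Tse [2] used sparse codes to study BP for a fixed number of iterations. Raymond and Saad [3] derived the replica symmetric (RS) equations at finite connectivity and solved them by population dynamics [4]. At high load they found a good and a bad solution in coexistence, and identified the bad one with the output of BP.

They also measured a stability parameter $\lambda$, related to Kabashima's test for the convergence of BP [5]. It was negative on the solutions to which their algorithm converged, even where the entropy of the bad solution was negative. Two questions were left open. Is this stability a general property of the model? And does BP on a finite code really converge at high load, where they suspected that convergence problems would appear?

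The usual arguments against replica symmetry breaking at the Nishimori temperature [6, 7] concern the equilibrium measure. They do not cover a metastable solution, whose surroundings are believed to be glassy [8]. There is also a second possible instability. A finite instance obeys the Nishimori symmetry only approximately, and the violation may grow under iteration. This happens for dense matrices of non-zero mean [9]. The closest rigorous stability result we know of is for dense Gaussian matrices, where the order parameter is finite dimensional. There Celentano, Fan, Lin and Mei [10] prove local convexity of the TAP free energy near the point reached by message passing.

On sparse graphs, convergence of BP is known under uniqueness or contraction conditions [11, 12] and for ferromagnets [13]. For codes, the limits of large size and many iterations have been exchanged in regimes of vanishing error [14] or high noise [15]. None of these results covers a frustrated system on a metastable branch.

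In this paper we treat regular codes and the solution reached from zero fields. We prove that $\lambda<0$ at almost every noise level. We then show that $\lambda<0$ by itself excludes every eigenvalue in $[1,\infty)$ from linearised population dynamics. The reason is that conditioning on the data cannot increase a variance, whereas such an eigenvalue would make a conditional susceptibility diverge. This is a form of the missing information principle of statistics [16]. We establish it directly on the infinite tree, where thermodynamic dominance plays no part.

Two sign properties complete the analysis: one holds at BPSK chips, and the other at users of even connectivity. When both hold, all unstable modes are excluded and we deduce convergence of BP on finite graphs. For BPSK with odd user connectivity, a period-two instability of the undamped iteration is not excluded.

Section 2 defines the model and section 3 sets up the stability analysis. The theorems are stated and proved in section 4, and section 5 discusses their limits.

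## 2. The model

There are $K$ users, sending independent uniform bits $b_i=\pm1$. Chip $a$ receives
$$y_a=\sum_{i\in\partial a}\xi_{ai}b_i+\omega_a ,$$
where the $\omega_a$ are independent Gaussians of mean zero and variance $\sigma^2$. The gains $\xi_{ai}$ are independent samples from a bounded symmetric distribution with no atom at zero. BPSK is the case $\xi_{ai}=\pm\xi$. The detector knows the gains and $\sigma$.

### 2.1. Code ensembles

Every user occupies $C$ chips and every chip carries $L$ users, so the load is $L/C$. We put $X=(C-1)(L-1)$ and assume $X\ge2$. The graph has $n=CK$ edges. Distance is scaled so that two users on a common chip are at distance one.

For finite systems we require the following, for some fixed $c>0$.

**(G)** Every ball of radius $g=\lfloor c\ln n\rfloor$ contains at most one cycle.

For small $c$, a uniformly random regular graph satisfies (G) with probability tending to one [17]. Below, the graph is fixed, and probabilities refer to bits, gains and noise.

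### 2.2. Belief propagation

BP is the iteration $h^{t+1}=F(h^t)$, $h^0=0$, where
$$F(h)_{i\to a}=\sum_{a'\in\partial i\setminus a}u_{a'\to i},$$
$$u_{a\to i}=\frac12\sum_{\tau_i=\pm1}\tau_i\ln\sum_{\tau_{\partial a\setminus i}}\exp\Big[-\frac{(y_a-\sum_j\xi_{aj}\tau_j)^2}{2\sigma^2}+\sum_{j\ne i}h_{j\to a}\tau_j\Big].$$
Bit $i$ is estimated by the sign of $H_i=\sum_a u_{a\to i}$.

For an edge $e=(i\to a)$ write $b_e=b_i$. We say that $f$ *feeds* $e$ if $h_f$ appears in $F(h)_e$. Each edge feeds, and is fed by, $X$ edges. A *path* is a sequence of edges each feeding the next. The part of the graph met by tracing paths backwards from $e$ is *upstream* of $e$.

The gauge transformation $\xi_{ai}\to b_i\xi_{ai}$, $h_e\to b_eh_e$ sets all transmitted bits to $+1$. The noise and gauged gains of a chip form its *label*. Labels are i.i.d. and independent of the bits. Fields are gauged except in calculations where the bits appear explicitly.

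We write $\lesssim$ for inequality up to a constant independent of system size, depth and time. Let $\Lambda$ be an upper bound on $(\sum_j\xi_{aj}\tau_j)^2/2\sigma^2$, and put $\kappa=\tanh\Lambda<1$. Three elementary properties are used throughout.

**(P1)** We have $|u_{a\to i}-\xi_{ai}y_a/\sigma^2|\le\Lambda$. Hence $F(h)_e$ varies by at most $2C\Lambda$ as $h$ varies, and $\sup_h|F(h)_e|$ has Gaussian tails.

**(P2)** For all labels, $F$ is holomorphic and $2X$-Lipschitz in the maximum norm on the strip $\|\mathrm{Im}\,h\|_\infty\le1/L$. By Cauchy's estimates, the derivative of order $j\ge1$ of $F^d$ at real points is $O_j((2X)^{jd})$.

**(P3)** On a tree, regard a field as a function $\Phi$ of one field $d\ge1$ steps upstream. Summing out the other bits leaves a two-spin Ising weight, so
$$\Phi'(h)=\frac{\sinh2J}{\cosh2J+\cosh2(h+\beta)}$$
for some $J$ and $\beta$. Thus $|\Phi''|\le2|\Phi'|$ and $|\Phi'''|\lesssim|\Phi'|$. For one step, $|J|\le\Lambda$ and $\beta$ has Gaussian tails. In particular $|\Phi'|\le\kappa^d$.

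## 3. Methodology

### 3.1. Replica symmetric equations and population dynamics

On the infinite tree let $Y$ denote all gains and received values, and $Y_e$ those upstream of $e$. The ungauged quantity $\tanh h_e^t$ is the conditional mean of $b_e$ given the data to depth $t$. By martingale convergence and (P1), $h^t_e\to h_e^*$ almost surely and in $L^2$. Moreover
$$m_e:=\tanh h^*_e=\mathbb E[b_e|Y_e],\qquad \hat b_i:=\tanh H_i^*=\mathbb E[b_i|Y].$$
Given $Y$, the bits of a finite subtree follow the Gibbs distribution with boundary fields $h^*$.

Population dynamics, with an infinite population, maps a distribution to the law of $F(h)_e$ with $X$ independent inputs drawn from it. The law $\pi$ of the gauged field $h^*_e$ is a fixed point, and by (P1) it has full support. We call it the *uninformed solution*. In a coexistence regime it is the bad solution. The *good solution* is defined in the same way, with the bits at depth $t$ revealed.

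### 3.2. Stability analysis

Let $\phi$ be the random map obtained from $F(h)_e$ by leaving one input free and drawing the others from $\pi$. Along a path the successive maps are independent copies of $\phi$. Put
$$\Phi_d=\phi_d\circ\dots\circ\phi_1,\qquad S_d=\sup_h|\Phi_d'(h)|,\qquad \lambda=\lim_{d\to\infty}\frac1d\ln\big(X^d\,\mathbb ES_d^2\big).$$
The sequence $X^d\mathbb ES_d^2$ is submultiplicative. So the limit exists, and it is negative as soon as one term is below one.

The connected correlation between the ends of a path in the cavity tree is $\mathrm{sech}^2(\Phi_d(h))\,\Phi_d'(h)$, with $h\sim\pi$. The next lemma therefore shows that $\lambda$ is the stability parameter of [3].

**Lemma 1.** For $d\ge1$ and all $h$,
$$\mathbb E\big[\mathrm{sech}^4(\Phi_d(h))\,\Phi_d'(h)^2\big]\gtrsim e^{-4|h|}\,\mathbb ES_{d+1}^2 .$$

*Proof.* We may assume that $\phi'$ is not almost surely zero. By (P1) and (P3), uniformly in $x$,
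$$\mathbb E[\mathrm{sech}^4(\phi(x))\,\phi'(x)^2]\gtrsim e^{-4|x|}\gtrsim\mathbb E\phi'(x)^2 .$$
Apply this to the last map. The left side of the claim is then $\gtrsim\mathbb E\Phi_d'(h)^2\ge e^{-4|h|}\mathbb E\Phi_d'(0)^2$.

If $\Psi$ is the composition of the last $d$ of $d+1$ maps, then $S_{d+1}\le|\Psi'(0)|\exp(2\sup|\phi_1|)$. The two factors are independent, so $\mathbb ES_{d+1}^2\lesssim\mathbb E\Phi_d'(0)^2$. ∎

The second stability test concerns the distribution of fields. Let $\mathcal F$ be the Banach space of complex $C^2$ functions with $\int\psi\,d\pi=0$ and finite norm $\|\psi\|=\|\psi'\|_\infty+\|\psi''\|_\infty$. Linearised population dynamics acts on these test functions by
$$\mathcal L\psi(h)=X\,\mathbb E\psi(\phi(h)).$$
Define
$$\psi^\circ(h)=\sum_{b=\pm1}\frac{1+b\tanh h}{2}\,\psi(bh),\qquad \mathcal F_0=\{\psi\in\mathcal F:\psi^\circ=0\}.$$
For $\psi\in\mathcal F_0$ we have $\psi(bh)=(b-\tanh h)G(h)$, where $G$ is the odd part of $\psi$. These are the test functions that measure violations of the Nishimori symmetry.

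Call an eigenvalue *unstable* if its modulus is at least one.

**Lemma 2.** Suppose $\lambda<0$. Then $\mathcal L$ has essential spectral radius below one. The space $\mathcal F_0$ is invariant and contains every generalised eigenfunction with an unstable eigenvalue.

*Proof.* We use Hennion's theorem [18]. Suppose a bounded operator $T$ maps the unit ball to a set that is totally bounded in a second norm $|\cdot|$, and that $\|T^d\psi\|\le r_d\|\psi\|+R_d|\psi|$. Then its essential spectral radius is at most $\liminf r_d^{1/d}$.

Take $|\psi|=\|\psi'\|_\infty$. Differentiation gives
$$\|\mathcal L^d\psi\|\le X^d\,\mathbb ES_d^2\,\|\psi\|+3X^d|\psi| .$$
For $\|\psi\|\le1$, the functions $(\mathcal L\psi)'$ are equicontinuous. They are bounded by $X\mathbb E|\phi'(h)|$, which vanishes at infinity. This proves the first assertion.

Now give the bit at the start of a path of length $d$ the prior mean $m=\tanh h$. Let $m'=\tanh h'$ be the posterior mean at its end. Then $(\mathcal L^d\psi)^\circ(h)=X^d\mathbb E\psi^\circ(h')$, so $\mathcal F_0$ is invariant.

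The density $P$ of the data is affine in $m$, and so is $Pm'$. Consequently
$$\partial_m^2\big[P\,\psi^\circ(h')\big]=P\,(\partial_mm')^2\,\partial_{m'}^2\psi^\circ(h').$$
With $\mathcal D=(1-m^2)^2\partial_m^2=\partial_h^2+2\tanh h\,\partial_h$, this gives
$$\|\mathcal D(\mathcal L^d\psi)^\circ\|_\infty\le X^d\,\mathbb ES_d^2\,\|\mathcal D\psi^\circ\|_\infty\lesssim X^d\,\mathbb ES_d^2\,\|\psi\| .$$
On the finite dimensional unstable subspace, $\mathcal L^{-d}$ grows at most polynomially. Apply the inequality to $\mathcal L^{-d}\psi$ and let $d\to\infty$ to obtain $\mathcal D\psi^\circ=0$. Thus $\psi^\circ$ is affine in $m$. It is also even and has mean $\int\psi\,d\pi=0$, so it vanishes. ∎

### 3.3. Positivity of susceptibilities

On a finite graph, a sum of covariances over all pairs is a variance. On a tree the corresponding sum needs a separate argument, because the boundary of a ball is not negligible.

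An *observable of range* $r$ is a family $(\zeta_i)$ of real centred variables, indexed by users and equivariant under automorphisms of the tree, of the following form. Each $\zeta_i$ is a bounded function of the labels within distance $r$ of $i$, and of the fields $h_f^*$ sent towards $i$ by the users at distance $r$. It has bounded continuous first and second derivatives in those fields.

For such an edge $f$, define $\psi_\zeta\in\mathcal F$ by integrating out everything except $h_f^*$:
$$\mathbb E[\zeta_i\mid\text{labels upstream of }f]=\psi_\zeta(h^*_f).$$

**Lemma 3.** Suppose $\lambda<0$ and $\|\mathcal L^d\psi_\zeta\|\lesssim\mu_1^d$ for some $\mu_1\ge1$. Then for $0\le w<1/\mu_1$ the series
$$\chi_\zeta(w)=\sum_jw^{d(i,j)}\,\mathbb E\zeta_i\zeta_j$$
converges absolutely and is non-negative.

*Proof.* Write the Hoeffding decomposition $\zeta_i=\sum_Z\zeta_{i,Z}$, over finite non-empty sets $Z$ of chips. Let $i=i_0,\dots,i_d=j$ be the users on a geodesic. Let $A_l$ be the set of chips upstream of the edge from $i_l$ towards $i$. Let $A'_p$ be the set upstream of the edge from $i_p$ towards $j$. Take $A_0$ and $A'_d$ to contain all chips.

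Classify $Z$ by the largest $l$ with $Z\subset A_l$ and the smallest $p$ with $Z\subset A_p'$. Then $l\le p$, and $Z$ meets $A_{p-1}$ when $p\ge1$. We claim that, summing over one class,
$$\sum_Z\|\zeta_{i,Z}\|_2^2\lesssim(\mu_1/X)^{2l}X^{-(p-l)}.\tag{1}$$

For $l\ge r$, the conditional mean of $\zeta_i$ given the labels in $A_l$ is $(\mathcal L/X)^{l-r}\psi_\zeta$, evaluated at the field leaving $i_l$. It is centred and has Lipschitz constant $\lesssim(\mu_1/X)^l$. This proves (1) for $p\le l+1$.

For larger $p$, the sum is at most the mean square change of this conditional mean when $A_{p-1}$ is resampled. That supplies the further factor $\mathbb ES^2_{p-1-l}\lesssim X^{-(p-l)}$. For $l<r$, apply the same argument to $\zeta_i$ itself.

Combine (1) with its counterpart for $\zeta_j$. By Cauchy–Schwarz,
$$\sum_Z\|\zeta_{i,Z}\|_2\|\zeta_{j,Z}\|_2\lesssim(d+1)^2(\mu_1/X)^d .$$
The expansion of $\chi_\zeta(w)$ over $j$ and $Z$ is therefore absolutely convergent.

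We finish by mass transport. Share each term equally among the chips $z\in Z$. The total share of $z$ depends only on its distance from $i$. There are $CX^k$ chips at distance $k+\frac12$ from a user, and $LX^k$ users at that distance from a chip. Hence, for a fixed chip $z$,
$$\chi_\zeta(w)=\frac CL\sum_{Z\ni z}\frac1{|Z|}\sum_{i,j}w^{d(i,j)}\,\mathbb E\zeta_{i,Z}\zeta_{j,Z}.$$
The kernel $w^{d(i,j)}$ is positive semidefinite, being a connection probability for percolation on the tree. So each inner sum is non-negative. ∎

## 4. Results

**Theorem 1.** Fix $C$, $L$ and the gain distribution as in section 2.

(a) For Lebesgue almost every $\sigma>0$, the uninformed solution has $\lambda<0$. The same is true of the good solution.

At any $\sigma$ where the uninformed solution has $\lambda<0$, its operator $\mathcal L$ satisfies the following.

(b) It has no spectrum in $[1,\infty)$.

(c) If the gains are BPSK, or if $C$ is even, its spectrum outside the open unit disc lies in $[-X,-1]$. Hence the linearisation $(1-\gamma)I+\gamma\mathcal L$ of damped population dynamics has spectral radius below one for $0<\gamma\le1/X$.

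(d) If the gains are BPSK and $C$ is even, $\mathcal L$ has spectral radius below one.

**Theorem 2.** Let the gains be BPSK and let $C$ be even. For every $L$ and almost every $\sigma$ there is $\rho<1$ with the following property. On any sequence of graphs satisfying (G), with probability $1-O(n^{-A})$ for every $A$, BP converges to an exact fixed point $h^\infty$ and
$$\|h^t-h^\infty\|_2\le n\rho^t\qquad\text{for all }t\ge0 .$$
On the same event, the Jacobian of $F$ at $h^\infty$ has spectral radius at most $\rho$. The bit error rate at $h^\infty$ tends in probability to the RS value $\mathbb P(H^*_i<0)$.

These conclusions hold for any gains and any $C$ whenever $\lambda<0$ and $\mathcal L$ has spectral radius below one.

### 4.1. The stability parameter

We prove Theorem 1(a). Bounding correlations by the derivative of an estimation error is a known device at equilibrium [7]. Here it is applied on the tree.

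Put $s=\sigma^{-2}$ and $v_a=\sum_j\xi_{aj}b_j$. Let $Y^t$ be the data upstream of $e$ to depth $t$. The derivative formula for the Gaussian channel [19] reads
$$\frac{d}{ds}\mathbb E\,\mathrm{Var}(b_e|Y^t)=-\sum_a\mathbb E\,\mathrm{Cov}(b_e,v_a|Y^t)^2 .$$
The variance lies in $[0,1]$, so the sum has integral at most one over $s>0$.

Let $f$ be an edge at depth $d$ leaving user $j$, and let $a$ be a chip immediately upstream of $f$. The covariance equals $\sigma^2\partial\tanh h^t_e/\partial y_a$. Up to sign it converges, as $t\to\infty$, to
$$\mathrm{sech}^2(\Phi_d(h_f^*))\,\Phi_d'(h_f^*)\,\varrho,\qquad\varrho=\sigma^2\,\partial u_{a\to j}/\partial y_a .$$
The pair $(h_f^*,\varrho)$ is independent of $\Phi_d$. By (P1), $\varrho$ is not almost surely zero.

Fatou's lemma and Lemma 1 give $\sum_dX^d\mathbb ES_{d+1}^2<\infty$ for almost every $s$. By submultiplicativity, $\lambda<0$. For the good solution, add the bits at depths $t$ and beyond to $Y^t$, and use reverse martingale convergence. ∎

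### 4.2. Perturbations that break the Nishimori symmetry

We prove Theorem 1(b), assuming $\lambda<0$.

**Linearised BP on the tree.** A *perturbation* is a family $(\alpha_e)$ of complex square integrable functions of $Y$, equivariant under automorphisms, such that $b_e\alpha_e$ is a function of the labels. Let $\mathcal V$ be the Hilbert space of perturbations for which $\alpha_e$ depends only on $Y_e$. With derivatives taken at the ungauged $h^*$, put
$$\hat\alpha_{a\to i}=\sum_{j\in\partial a\setminus i}\frac{\partial u_{a\to i}}{\partial h_{j\to a}}\,\alpha_{j\to a},\qquad(\mathcal B\alpha)_{i\to a}=\sum_{a'\in\partial i\setminus a}\hat\alpha_{a'\to i}.$$
The bounded operator $\mathcal B$ preserves $\mathcal V$.

For $\alpha\in\mathcal V$, expand $\|\mathcal B^d\alpha\|^2$ in the gauge, over pairs of edges $f,f'$ at depth $d$. The diagonal terms total at most $X^d\mathbb ES_d^2\|\alpha\|^2$. Each other term is a quadratic form with a bounded kernel depending on $(h_f^*,h_{f'}^*)$, and so is given by a compact operator.

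Hence $\mathcal B$ has essential spectral radius below one on $\mathcal V$. Let $\mathcal U=\bigoplus_\nu\mathcal U_\nu$ be the finite dimensional sum of its unstable generalised eigenspaces.

**Duality.** For $\psi\in\mathcal F_0$ with odd part $G$, and $\alpha\in\mathcal V$, define
$$[\psi,\alpha]=\mathbb E\big[\psi(b_eh^*_e)(b_e-m_e)\alpha_e\big]=\mathbb E\big[(1-m_e^2)G(h^*_e)\alpha_e\big].$$
Since $\pi$ has full support, $[\psi,\cdot]=0$ implies $\psi=0$. Summing over the edges $f$ that feed $e$,
$$[\mathcal L\psi,\alpha]=\sum_f\mathbb E\big[G(h_e^*)\,\mathrm{Cov}(b_e,b_f|Y_e)\,\alpha_f\big]=[\psi,\mathcal B\alpha].\tag{2}$$
By Lemma 2, every unstable eigenvalue of $\mathcal L$ is therefore an eigenvalue of $\mathcal B$. Integrating resolvents shows that the corresponding spectral projections are dual under this pairing.

**A symmetric form.** For two users $i,j$ on a chip $a$, define the bilinear form
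$$\Gamma(\alpha,\alpha')=(L-1)\,\mathbb E\big[\alpha_{i\to a}\,\mathrm{Cov}(b_i,b_j|Y)\,\alpha'_{j\to a}\big]=\mathbb E\big[\mathrm{sech}^2(H^*_i)\,\alpha_{i\to a}\,\hat\alpha'_{a\to i}\big].$$
If instead $i,j$ are at distance $d\ge1$, let $e,e'$ be their edges pointing towards each other. The chain rule gives
$$\Gamma(\alpha,\mathcal B^{d-1}\alpha')=(L-1)X^{d-1}\,\mathbb E\big[\alpha_e\,\mathrm{Cov}(b_i,b_j|Y)\,\alpha'_{e'}\big].\tag{3}$$
Thus $\Gamma$ is symmetric and $\mathcal B$ is symmetric with respect to it. In particular, distinct spaces $\mathcal U_\nu$ are $\Gamma$-orthogonal.

**Local perturbations excite every unstable mode.** Call a perturbation $\varphi$ *local* if $\varphi_{i\to a}=\varphi_i$ does not depend on $a$, and is a bounded function of the data within some distance $r$ of $i$. Then $\mathcal B^r\varphi\in\mathcal V$. So there is a unique $\delta_\varphi\in\mathcal U$ for which $\mathcal B^d(\varphi-\delta_\varphi)$ decays exponentially.

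For $\delta\in\mathcal U$ we have $\Gamma(\varphi-\delta_\varphi,\delta)=\Gamma(\mathcal B^d(\varphi-\delta_\varphi),\mathcal B^{-d}\delta)$, which tends to zero. Hence
$$\Gamma(\varphi,\delta)=\Gamma(\delta_\varphi,\delta).\tag{4}$$

Suppose $\delta\in\mathcal U$ satisfies $\Gamma(\varphi,\delta)=0$ for all local $\varphi$. Approximating in $L^2$ by truncated conditional expectations on balls, we obtain $\sum_a\hat\delta_{a\to i}=0$ almost surely.

The $C$ terms of this sum depend on the data in the $C$ branches at $i$. The joint law of these data is equivalent to the product of their marginals, so each term is constant. Each term changes sign when $\xi_{ai}$ is reversed, so it is zero. Thus $\mathcal B\delta=0$, and $\delta=0$.

It follows that $\varphi\mapsto\Gamma(\varphi,\cdot)$ maps onto the dual of $\mathcal U$. By (4),
$$\Gamma\text{ is non-degenerate on }\mathcal U,\quad\text{and}\quad\varphi\mapsto\delta_\varphi\text{ maps onto }\mathcal U.\tag{5}$$

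**The variance bound.** Suppose that $\mu\ge1$ is a real eigenvalue of $\mathcal B$ on $\mathcal V$. Take any real $\delta\in\mathcal U_\mu$, and a real local $\varphi$ of range $r$ with $\delta_\varphi=\delta$. Define two observables of range $r$:
$$\zeta_i=(b_i-\hat b_i)\varphi_i,\qquad\zeta_i'=\hat b_i\varphi_i-\mathbb E\,\hat b_i\varphi_i .$$
Their sum depends only on the labels within distance $r$, so $\psi_{\zeta'}=-\psi_\zeta$. Since $\mathbb E[\zeta_i|Y]=0$, we have $\psi_\zeta\in\mathcal F_0$ and $\mathbb E\zeta_i\zeta'_j=0$.

Let $\delta'\in\mathcal U_\nu$ with $\nu\ne\mu$, and let $f$ point towards $i$ from distance $r$. Then
$$[\psi_\zeta,\delta']=\mathbb E\big[\varphi_i\,\mathrm{Cov}(b_i,b_f|Y)\,\delta'_f\big].$$
By (3) and (4) this is a multiple of $\Gamma(\delta,\mathcal B^{r-1}\delta')=0$. By duality, $\psi_\zeta$ has no component at any unstable eigenvalue other than $\mu$.

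Lemma 3 therefore applies to both observables, with any $\mu_1>\mu$. For $0\le w<1/\mu$,
$$0\le\chi_\zeta(w)\le\chi_\zeta(w)+\chi_{\zeta'}(w)=\chi_{\zeta+\zeta'}(w).\tag{6}$$
The right side is a polynomial in $w$. So $\chi_\zeta(w)$ stays bounded as $w\uparrow1/\mu$.

On the other hand, by (3), the sum of $\mathbb E\zeta_i\zeta_j$ over the users $j$ at distance $d\ge1$ is $C\,\Gamma(\varphi,\mathcal B^{d-1}\varphi)$. Hence
$$\chi_\zeta(w)=Cw\sum_{k\ge0}\frac{w^k\,\Gamma(\delta,(\mathcal B-\mu)^k\delta)}{(1-w\mu)^{k+1}}+O(1),$$
where the sum is finite. Boundedness forces every coefficient to vanish. In particular $\Gamma(\delta,\delta)=0$.

By polarisation, $\Gamma$ vanishes on $\mathcal U_\mu$. Since $\mathcal U_\mu$ is orthogonal to the other $\mathcal U_\nu$, this contradicts (5). ∎

### 4.3. Sign properties of chips and users

**Lemma 4.** Let $\alpha\in\mathcal V$. For BPSK gains, $\Gamma(\bar\alpha,\alpha)\le0$. For even $C$, $\Gamma(\bar\alpha,\mathcal B\alpha)\le0$.

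*Proof.* For the first claim, gauge symmetry lets us take $\xi_{ai}=\xi_{aj}=\xi$. Condition on the gains and upstream data of the other $L-2$ users of chip $a$. Let $P$ be the density of their signal plus the noise. On each lattice $y+2\xi\mathbb Z$ it is a convolution of log-concave sequences, and hence log-concave. With $P_0=P(y-2\xi)$, $P_1=P(y)$ and $P_2=P(y+2\xi)$, we get
$$\Delta=P_1^2-P_0P_2\ge0 .$$

Put $p=(1-m_{i\to a})/2$ and $\ell=P_0(1-p)+P_1p$. Define $p',\ell'$ in the same way for $j$. Given the upstream data, $y_a$ has density $\mathcal P=(\ell\ell'-\Delta pp')/P_0$, and
$$\mathcal P\,\mathrm{Cov}(b_i,b_j|Y)=-\frac{4\Delta\,p(1-p)\,p'(1-p')}{\mathcal P}
=-4P_0\sum_{k\ge1}\Delta^k\,\frac{(1-p)p^k}{\ell^k}\,\frac{(1-p')p'^k}{\ell'^k}.$$
The data upstream of $i\to a$ and of $j\to a$ are independent and identically distributed. Multiply by $\bar\alpha_{i\to a}\alpha_{j\to a}$ and average over them. Each term becomes a non-positive multiple of a squared modulus. Integration over $y$ proves the claim.

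For the second claim, note that the joint density of the data in the $C$ branches at $i$, relative to the product of their marginals, is $\cosh H_i^*\prod_a\mathrm{sech}\,u_{a\to i}$. Also
$$\mathrm{sech}\,H=\tfrac12\int\mathrm{sech}(\pi q/2)\,e^{iqH}dq .$$
For one branch, reversing $\xi_{ai}$ shows that $(u,\hat\alpha)$ and $(-u,-\hat\alpha)$ have the same law. Put $c_0(q)=\mathbb E[\mathrm{sech}\,u\cos qu]$ and $c_1(q)=\mathbb E[\hat\alpha\,\mathrm{sech}\,u\sin qu]$. For distinct chips $a,a'$ of user $i$,
$$\Gamma(\bar\alpha,\mathcal B\alpha)=(C-1)\,\mathbb E\big[\mathrm{sech}^2(H_i^*)\,\overline{\hat\alpha_{a\to i}}\,\hat\alpha_{a'\to i}\big]
=-\frac{C-1}2\int\mathrm{sech}(\pi q/2)\,|c_1|^2c_0^{\,C-2}\,dq .$$
Since $c_0$ is real, this is non-positive for even $C$. ∎

*Proof of Theorem 1(c) and (d).* By (5), both Hermitian forms in Lemma 4 are non-degenerate on $\mathcal U$. Under either hypothesis of (c), one of them is therefore definite. As $\mathcal B$ is self-adjoint for it, all unstable eigenvalues are real.

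By section 4.2 they are negative. The eigenvalues of $\mathcal L$ have modulus at most $X$, because $\|(\mathcal L\psi)'\|_\infty\le X\|\psi'\|_\infty$. This proves (c).

Under the hypotheses of (d) both forms are negative definite. An eigenvector $\delta\in\mathcal U$ would have eigenvalue $\Gamma(\bar\delta,\mathcal B\delta)/\Gamma(\bar\delta,\delta)>0$, which has been excluded. ∎

### 4.4. Contraction on the tree

The rest of section 4 proves Theorem 2. By Theorem 1, it suffices to assume that $\lambda<0$ and that $\mathcal L$ has spectral radius below one. Choose $\theta\in[\max(\kappa,\frac12),1)$ so that, for every $C^1$ function $G$,
$$\mathbb ES_d^2\lesssim(\theta^2/X)^d,\qquad
\sup_h\big|\mathbb E[\Phi_d'(h)G(\Phi_d(h))]\big|\lesssim(\theta/X)^d\big(\|G\|_\infty+\|G'\|_\infty\big).\tag{7}$$

**Lemma 5.** There are $\eta_0>0$ and $\rho\in[\sqrt\theta,1)$ with the following property. Give the edges $f$ at depth $d\ge1$ the inputs $h_f^*+\delta_f$, where $\delta_f$ is a function of the labels upstream of $f$ and $\|\delta_f\|_2\le\eta_0$. Then the output differs from $h_e^*$ by $O_p(\rho^d)$ in every $L^p$. In particular, $\|h^t_e-h_e^*\|_p=O_p(\rho^t)$.

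*Proof.* First take a fixed depth $\ell$, and put $x=\max_f\|\delta_f\|_2\le1$. Let $Z_f$ be the change of output when only input $f$ is perturbed. Let $J_f$ be the derivative with respect to that input at $h^*$.

The $\delta_f$ are independent and second derivatives are bounded. So the total change is $\sum_fZ_f+O_\ell(x^2)$ in $L^2$, and for $f\ne f'$,
$$\mathbb EZ_fZ_{f'}=\mathbb EJ_fJ_{f'}\delta_f\delta_{f'}+O_\ell(x^3).$$
By (7), $\sum_f\mathbb EZ_f^2\lesssim\theta^{2\ell}x^2$.

Suppose the paths from $f$ and $f'$ merge at step $m+1$. Their first $m$ steps give independent maps $\Phi,\tilde\Phi$, and
$$J_fJ_{f'}=\Phi'(h^*_f)\,\tilde\Phi'(h^*_{f'})\,\Theta\big(\Phi(h_f^*),\tilde\Phi(h^*_{f'})\big).$$
Here $\Theta$ depends on the remaining labels. By (P3), $\Theta$ and its first two derivatives are $\lesssim S^2$, where $S$ is the Lipschitz constant of the shared segment.

Apply the second bound of (7) in each variable, and the first bound to $S$. This gives
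$$|\mathbb EJ_fJ_{f'}\delta_f\delta_{f'}|\lesssim(\theta/X)^{2m}(\theta^2/X)^{\ell-m}x^2 .$$
There are at most $X^{\ell+m+1}$ such pairs. The mean square change is therefore $O(\ell\theta^{2\ell}x^2)+O_\ell(x^3)$. For large $\ell$ and small $\eta_0$, the $L^2$ error halves every $\ell$ levels.

Let $x_p(d)$ be the largest $L^p$ error $d$ levels above the inputs. It is bounded for $d\ge1$ by (P1). Rosenthal's inequality gives, for every $m$,
$$x_p(d+m)\le c_p\kappa^m\big(X^mx_2(d)+X^{m/p}x_p(d)\big).$$
Fix $\rho<1$ above $\sqrt\theta$ and $2^{-1/\ell}$. Take $p$ large enough that $\kappa X^{1/p}<\rho$, and then $m$ large. The recursion yields $x_p(d)=O_p(\rho^d)$. The last assertion follows because $h^t_e\to h_e^*$ in $L^2$. ∎

### 4.5. The Jacobian of a finite system

Write $Z=O_*(x)$ if $\|Z\|_p\le n^{o(1)}x$ for every $p$, uniformly in all indices. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$.

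Fix an integer $M$ with $\rho^M\le1/(4X)$. For a small $\epsilon>0$ put
$$k=\lceil\epsilon\ln n\rceil,\qquad R=Mk,\qquad\eta=(2X)^{-k}.$$
Then $X^k\eta\le\theta^k$ and $\rho^R\le2^{-k}\eta$. The symbol $Q$ denotes a factor $n^{O(\epsilon)}$, which may change from line to line. The constant in its exponent does not depend on $\epsilon$.

Let $\bar B$ be the Jacobian of $F$ at $h^R$. Let $\Pi$ project onto the edges whose ball of radius $4R$ is a tree.

Trace bounds for non-backtracking matrices are known for random graphs [20], and for independent signs on graphs with few short cycles [21]. Our weights are dependent, and we replace path counting by a bound on influences.

**Lemma 6.** $\|\Pi\bar B^k\|=O_*(\theta^k)$.

*Proof.* Consider a path $f=e_0,\dots,e_k=e$ with $e$ in the range of $\Pi$. Keep the labels upstream of $e$ to depth $2R$, and continue the tree with fresh labels. Let $J^*=\Phi_k'(h_f^*)$ be the derivative along the path. Let $\bar J_{ef}$ be its mean over the fresh labels, and set all other entries of $\bar J$ to zero.

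By Lemma 5, $(\bar B^k)_{ef}-\bar J_{ef}=O_*(\rho^R)$. Each row and column has at most $X^k$ entries, so it suffices to bound $\|\bar J\|$.

*Step 1: approximation by low degree.* A variable has *degree* at most $D$ if it is a sum of functions each depending on at most $D$ labels of the graph. Fresh labels are not counted. Take $k_1=\lceil\epsilon_1\ln n\rceil$ with $\epsilon_1>0$ arbitrary, and put $D=X^{(M+1)k_1}$.

Consider the variables with polynomially bounded moments that, for every $A$ and $p$, lie within $n^{-A}$ in $L^p$ of a variable of degree $O_{A,p}(D)$. This class is closed under products of boundedly many factors, and under polynomially long sums with uniform bounds.

The class contains the fields $h^*$ at depth at least $2R$, which have degree zero. To move up $k_1$ levels, expand $h^*=F^{k_1}(h^*)$ in a Taylor series about the tree iterate $h^{Mk_1}$. Each coefficient depends on $O(D)$ labels. By (P2) and Lemma 5, the remainder of order $j$ is $O_*(2^{-jk_1})$.

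After boundedly many such moves, every field is in the class. The same expansion applies to the first derivatives of $F^{k'}$ for $k'\le k_1$. Since $J^*$ is a product of boundedly many of these, $J^*$ and $\bar J_{ef}$ are in the class.

*Step 2: a bilinear bound.* Let $U,V$ be random vectors whose entries are functions of the graph labels, of degree at most $D'\ge1$. We claim that
$$|\mathbb E\langle U,\bar JV\rangle|\lesssim k^2D'\theta^k\,(\mathbb E|U|^2)^{1/2}(\mathbb E|V|^2)^{1/2}.\tag{8}$$

For a given path, let group $l$ consist of the labels upstream of $e_l$ but not of $e_{l-1}$. It determines $\phi_l$. Let $\mathbb E_I$ integrate the groups in $I$, and let $S_I$ be the Lipschitz constant of the corresponding composition. For $1\le i,j\le k$ put
$$U^{(i)}=(\mathbb E_{[1,i)}-\mathbb E_{[1,i]})U_e,\qquad V^{(j)}=(\mathbb E_{(j,k]}-\mathbb E_{[j,k]})V_f .$$
Put also $U^{(k+1)}=\mathbb E_{[1,k]}U_e$ and $V^{(0)}=\mathbb E_{[1,k]}V_f$. These pieces sum to $U_e$ and $V_f$. The piece $U^{(i)}$ is independent of the groups in $[1,i)$, and $V^{(j)}$ of those in $(j,k]$.

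If $i\le j$, we use $|J^*|\le S_{[1,i)}\kappa^{j-i+1}S_{(j,k]}$. If $i>j$, we first integrate the groups in $(j,i)$, on which neither piece depends. By (7) and (P3),
$$|\mathbb E_{(j,i)}J^*|\lesssim(\theta/X)^{i-j-1}S_{[1,j]}S_{[i,k]} .$$
In each case apply Cauchy–Schwarz, pairing $U^{(i)}$ with the initial segment and $V^{(j)}$ with the final one. Independence and (7) give
$$|\mathbb E\,U^{(i)}J^*V^{(j)}|\lesssim\theta^kX^{-(i-1+k-j)/2}\,\|U^{(i)}\|_2\|V^{(j)}\|_2 .\tag{9}$$

Let $\mathbb E_z$ integrate the label of chip $z$. For $j\ge1$, $\|V^{(j)}\|_2^2$ is at most the sum of the influences $\|V_f-\mathbb E_zV_f\|_2^2$ over group $j$. The sum of all influences is at most $D'\|V_f\|_2^2$.

A chip in group $j$ determines $e_0,\dots,e_{j-1}$ once $f$ is given, since the neighbourhood is a tree. Similarly, a chip in group $i$ determines $e_i,\dots,e_k$ once $e$ is given. Summing over all paths,
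$$\sum\|V^{(j)}\|_2^2\le D'X^{k-j+1}\mathbb E|V|^2,\qquad\sum\|U^{(i)}\|_2^2\le D'X^{i}\,\mathbb E|U|^2 .$$
These bounds are immediate for $j=0$ and $i=k+1$. Together with (9) they prove (8).

*Step 3: traces.* Let $\tilde J$ be the low degree approximation to $\bar J$. Let $T$ be the symmetric block matrix with off-diagonal blocks $\tilde J$ and $\tilde J^{\mathsf T}$, and put $a_m=\mathbb E\,\mathrm{tr}\,T^{2m}$. The columns of $T^m$ have degree $O(D)$ for fixed $m$.

Apply (8) to corresponding columns of $T^{m+1}$ and $T^m$. If the approximation is accurate enough,
$$a_{m+1}\le O(k^2D\theta^k)\sqrt{a_ma_{m+1}}+n^{-A},$$
with $A$ as large as we wish. Hence $\mathbb E\|\bar J\|^{2m}=O(n(k^2D\theta^k)^{2m})$. Since $m$ and $\epsilon_1$ are arbitrary, the lemma follows. ∎

Fix a chip $z$, or no chip. Call a matrix $B$ *admissible* if:

- it is supported on the pairs where $f$ feeds $e$, with $|B_{ef}|\le\kappa$;
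- $|B_{ef}-\bar B_{ef}|\lesssim\eta$ whenever the ball of radius $3R$ about $e$ is a tree not containing $z$.

**Lemma 7.** For small $\epsilon$, the following event is overwhelming. For every $z$, every $t$ and all admissible $B_1,\dots,B_t$,
$$\|B_t\cdots B_1\|\le Q\rho^t .$$

*Proof.* Split a product of $k$ factors into three parts, according to the type of path.

1. The ball of radius $4R$ about the final edge is a tree not containing $z$. By Lemma 6, with overwhelming probability this part has norm at most $n^{\epsilon^2}\theta^k+O(kX^k\eta)$.
2. Otherwise, the path runs along a cycle of length at most $g/2$. By (G) these cycles are disjoint, so this part has norm at most $\kappa^k$.
3. All other paths. This part has norm at most $X^k$.

A path of length at most $g/2$ lies, with its $5R$-neighbourhood, in a ball having at most one cycle. If that cycle has length at most $g/2$, the path consists of at most two geodesic pieces off the cycle and one piece along it. Each geodesic piece spends $O(R)$ steps within distance $5R$ of $z$ or of the cycle.

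If there is no such cycle, the balls of radius $4R$ along the path are trees. The path then meets the ball of radius $4R$ about $z$ in at most two geodesic pieces. In either case it contains $O(M)$ blocks of type 3.

For $t\le g/2$ there are $O(1/\epsilon)$ blocks. Expanding over their types gives $\|B_t\cdots B_1\|\le Q\theta^t$. Since $\theta\le\rho^2$, this is at most $\rho^t$ for $t=\lfloor g/2\rfloor$ and small $\epsilon$. Longer products follow by concatenation. ∎

### 4.6. Convergence of belief propagation

Call an edge *simple* if its upstream tree of depth $R$ has no repeated vertex. Consider the statement
$$h_e^s-h_e^R=O_*(\rho^R)\quad\text{for all simple }e\text{ and }2R\le s\le t.\tag{10}$$
It implies that, with overwhelming probability, all these differences are at most $\eta/2$.

Let $d(e,z)$ be the least $d$ for which $F^d(\cdot)_e$ involves the label of $z$. Put $r_0=\lfloor g/4\rfloor$. Let $\tilde h_e^s$ be the conditional mean of $h_e^s$ given the labels with $d(e,z)\le2r_0$.

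**Lemma 8.** If (10) holds for some $t=O(\ln n)$, then $h_e^s-\tilde h_e^s=O_*(Q\rho^{r_0})$ for all $e$ and all $s\le t$.

*Proof.* Let $W^s_{ez}$ be the change in $h^s_e$ when the label of $z$ is resampled. We work on the overwhelming event that Lemma 7 holds, all fields are at most $Q$, and the differences in (10) are at most $\eta$. The last two conditions are imposed on every resampled system too.

*Columns.* Column $z$ evolves by multiplication with a Jacobian averaged between the two trajectories, plus a source $\Sigma^s_{\cdot z}$. The source is supported on $d(e,z)=1$, and $\|\Sigma^s\|\le Q$. The averaged Jacobian is admissible for $s\ge2R$, and the earlier steps cost only a factor $Q$. By Lemma 7, for every $r\ge0$,
$$\sum_{e:\,d(e,z)>r}(W^s_{ez})^2\le Q\rho^{2r}.\tag{11}$$

*Operator norm.* Let $B^s$ be the Jacobian at $h^s$. Then
$$W^{s+1}=B^sW^s+\Sigma^s+\Xi^s,\qquad|\Xi^s_{ez}|\lesssim\sum_{f\text{ feeds }e}(W^s_{fz})^2 .\tag{12}$$
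The part of $\Xi^s$ with $d(e,z)\le r$ has norm at most $QX^r$. The other part has absolute row sums $\lesssim\|W^s\|^2$, and absolute column sums at most $Q\rho^{2r}$ by (11). By Schur's test its norm is at most $Q\rho^r\|W^s\|$.

Iterating (12) and using Lemma 7,
$$\max_{s\le t}\|W^s\|\le QX^r+Q\rho^r\max_{s\le t}\|W^s\| .$$
Choose $r=O(\epsilon\ln n)$ with $Q\rho^r\le\frac12$. This gives $\|W^s\|\le Q$, and then $\|\Xi^s\|\le Q$.

*Rows.* Iterate (12) once more, keeping row $e$ and the columns with $d(e,z)>2r_0$. Terms with at least $r_0$ Jacobians total at most $Q\rho^{r_0}$. The remaining terms involve only entries $\Xi_{fz}$ with $d(f,z)>r_0$, and obey the same bound. Hence
$$\sum_{z:\,d(e,z)>2r_0}(W_{ez}^s)^2\le Q\rho^{2r_0}.$$

Finally we use the moment form of the Efron–Stein inequality [22]. If $Z$ is a function of independent variables and $Z^z$ is obtained by resampling variable $z$, then
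$$\|Z-\mathbb EZ\|_p\le c_p\Big\|\Big(\sum_z(Z-Z^z)^2\Big)^{1/2}\Big\|_p\qquad(p\ge2).$$
Apply it conditionally on the near labels. The exceptional event is negligible by (P1). ∎

*Proof of Theorem 2.* We first establish (10) for $t=A\ln n$, with any fixed $A$.

Let $e$ be simple, so that $h_e^{s+R}$ is computed on a tree from inputs $h_f^s$ at depth $R$. The ball of radius $R+2r_0$ about $e$ has at most one cycle. Delete the edges of the depth $R$ tree from this ball. All but at most two leaves then lie in components that are trees and contain no other vertex of the deleted tree.

Call the inputs at these leaves *ordinary*. Their upstream trees of depth $2r_0$ are disjoint from each other and use none of the labels above them. Complete these trees with fresh labels, and attach fresh trees at the other inputs. This gives an infinite tree with i.i.d. labels.

Suppose that either $R\le s\le2R$, or (10) holds and $2R\le s\le t$. In the first case $h_f^s=\tilde h_f^s$ is the tree iterate at each ordinary input. In the second case Lemma 8 applies. In both cases $\|\tilde h_f^s-h_f^*\|_2\to0$ at ordinary inputs.

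Replace each ordinary input by $\tilde h_f^s$, and each of the other inputs by $h_f^*$. The output changes by
$$O_*(X^RQ\rho^{r_0}+\kappa^R)=O_*(\rho^R)$$
when $\epsilon$ is small. By Lemma 5, the new output and $h_e^R$ are both within $O_*(\rho^R)$ of $h_e^*$.

The first case thus proves (10) for $t=3R$, and the second extends it from $t$ to $t+R$. A bounded number of extensions reaches $t_1=A\ln n$.

Now $h^{s+1}-h^s$ is obtained from $h^s-h^{s-1}$ by an averaged Jacobian. After time $2R$ this matrix is admissible, as long as the fields on simple edges remain within $\eta$ of $h^R$. For that long, Lemma 7 gives
$$\|h^{s+1}-h^s\|_2\le Q\sqrt n\,\rho^s .\tag{13}$$
Up to time $t_1$ these fields are within $\eta/2$. For large $A$, the sum of (13) over $s\ge t_1$ is below $\eta/2$. By induction, (13) holds for all $s$.

The iteration therefore converges at the stated rate. The Jacobian at the limit is admissible, so its spectral radius is at most $\rho$.

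It remains to find the error rate. By (G), balls of radius $g/4$ centred on distinct cycles of length at most $4R+1$ are disjoint. Since $X\ge2$, all but $o(K)$ users have a tree neighbourhood of radius $2R$. For these users $H_i^\infty$ is approximated in probability by $H_i^t$, with an error that vanishes as $n\to\infty$ and then $t\to\infty$.

For fixed $t$, the empirical law of $H_i^t$ obeys the law of large numbers. The variable $H_i^*$ has no atom, because $u_{a\to i}$ is a non-constant analytic function of $\omega_a$. The error rate thus tends to $\mathbb P(H_i^*<0)$. ∎

## 5. Concluding Remarks

The proofs never compare the free energies of different solutions. Inequality (6) uses only the fact that the uninformed solution is a conditional expectation on the tree. This accounts for the observation in [3] that the entropy can turn negative without any local instability. For the BPSK code with $L=6$ and $C=3$ studied there, $\lambda$ is negative and damped population dynamics is linearly stable at almost every noise level, whatever the sign of the entropy.

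For BPSK with even $C$, coexistence does not obstruct convergence. At almost every noise level BP reaches its fixed point, to any inverse polynomial accuracy, in $O(K\ln K)$ message updates. That fixed point may of course be a poor detector.

Some cases are not settled. For odd $C$ the factor $c_0^{C-2}$ in Lemma 4 may be negative, and we have not excluded an eigenvalue at or below $-1$. For BPSK its absence is the only further hypothesis that Theorem 2 needs. We have not described the exceptional set of noise levels, which we expect to consist of the spinodal points. For the good solution only the sign of $\lambda$ is established. Poissonian connectivities and gains of non-zero mean are not treated.
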